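# Optimal Memory Capacity of Modern Hopfield Models by Elementary Means: One Product and Two Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs for the theory of optimal memory capacity of Kernelized Hopfield Models (KHMs) due to Hu, Wu and Liu. Their theorem says that, as the training temperature vanishes, minimizers of the average separation loss can accumulate only at feature maps of maximal separation. We observe that the exponentiated loss is a product of row sums, and that the theorem follows on multiplying it out. Our results are: (i) A proof of the full theorem in one chain of inequalities, with no estimate of a logarithm and no Γ-convergence. (ii) A proof, by projecting spherical caps, that the optimal capacity $M^\star$ has exponential order in the feature dimension $D$ exactly when the inverse temperature is $\beta=\Theta(D)$. (iii) A correction to their capacity law $M^\star\asymp c^D$. It is false at fixed $\beta$, and we prove it for every $c>1$ at suitably chosen temperatures.

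## 1 Introduction

We revisit the two main results of Hu, Wu and Liu [2024], henceforth [HWL], on the memory capacity of KHMs. A KHM [Wu et al., 2024] stores patterns $\Xi=[\xi_1,\dots,\xi_M]\in\mathbb R^{d\times M}$ with the help of a feature map $\Phi$ into $\mathbb R^D$. It updates a query $x$ by

$$x\leftarrow \Xi\cdot\mathrm{Softmax}\big(\beta\,\Phi(\Xi)^{\mathsf T}\Phi(x)\big).$$

The identity map gives the modern Hopfield model of Ramsauer et al. [2020]. Retrieval needs well-separated features. This raises two questions: how many features can be well separated, and how can one learn a map that separates them?

[HWL] address both through spherical codes. Their Proposition 2.1 states that the optimal capacity satisfies $M^\star\asymp c^D$. Its proof invokes the linear programming bound of Kabatiansky and Levenshtein [1978] and the asymptotics of cap areas. Their Theorem 3.1, the only result they call a theorem, states that a smooth surrogate loss finds the best feature map at zero temperature. Its proof introduces a doubly logarithmic helper function, estimates $\ln(1+x)$ from both sides, proves uniform convergence, and applies two theorems of variational analysis.

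None of these tools is needed. The surrogate loss is a sum of logarithms, so its exponential is a product. The expansion of this product consists of a constant and a sum of exponentials, the largest of which comes from the closest pair of memories. For the capacity, $M^\star$ always lies between a packing number and an explicit function of $\beta$, and rough area estimates suffice.

**Contributions.**

- **A Short Proof of the Theorem.** We prove [HWL, Theorem 3.1] at full strength, for any class of normalized feature maps, and with an error bound at every temperature (Theorem 3.1). The proof uses no lemma and no cited result.
- **An Elementary Capacity Bound.** We bound $M^\star$ from both sides for all $D$ and $\beta$, and determine when it has exponential order (Proposition 2.1(i), (ii)).
- **The Missing Temperature Hypothesis.** [HWL, Proposition 2.1] does not specify how $\beta$ depends on $D$. At fixed $\beta$ it is false, because $M^\star\le 1+e^{2\beta}/2$ in every dimension. We prove the statement, including its constant factors, in a window of suitable temperatures (Proposition 2.1(iii)).

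**Organization.** Section 2 treats the capacity, Section 3 the learning theorem, and Section 4 the limitations. Appendix A credits earlier work, Appendix B records refinements, and Appendix C contains the complete proofs.

**Notations.** We write $[M]=\{1,\dots,M\}$, and $D\ge2$ for the dimension called $D_\Phi$ in [HWL]. The unit sphere of $\mathbb R^D$ is $\mathbb S^{D-1}$, and $v_k$ is the volume of the unit ball of $\mathbb R^k$. Both $f\asymp g$ and $f=\Theta(g)$ mean that $f/g$ lies between two positive constants for all large $D$.

## 2 Main Theory

We first reduce the storage condition to one scalar inequality, and then bound the capacity. We need only one assumption on the class $\mathcal H$ of feature maps.

**Assumption 1.** $\|\Phi(\xi_\mu)\|=1$ for all $\Phi\in\mathcal H$ and $\mu\in[M]$.

The class in [HWL, Definition 2.6] satisfies it. We use neither linearity nor the rank condition imposed there.

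### 2.1 Memory Code: One Scalar Condition

**Definition 2.1 (Spherical Code).** A *code* is a finite nonempty set $\mathcal C\subset\mathbb S^{D-1}$. Its *radius* $R(\mathcal C)\in(0,1]$ is half the least distance between two of its points. A single point has radius $1$. A code is *optimal* if no code of the same size has a larger radius.

Optimal codes of every size exist by compactness.

**Definition 2.2 (Memory Code and Optimal Capacity [HWL, Definitions 2.7–2.9]).** A code $\mathcal C$ with $M$ points is a *memory code* at inverse temperature $\beta>0$ if

$$1-\max_{v\in\mathcal C\setminus\{u\}}\langle u,v\rangle\ \ge\ \frac1\beta\ln\frac{2(M-1)}{R(\mathcal C)}\qquad\text{for all }u\in\mathcal C. \tag{2.1}$$

A single point counts as a memory code. The *optimal capacity* $M^\star=M^\star(D,\beta)$ is the largest size of a memory code.

[HWL] write codes as $\Phi(\Xi)$ and maximize over all $\Xi$ and $\Phi$. Every code has this form, with $\Phi$ the identity.

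Since $1-\langle u,v\rangle=\|u-v\|^2/2$, the least value of the left side of (2.1) is $2R(\mathcal C)^2$. Solving for $M$ gives

$$\mathcal C\text{ is a memory code}\iff |\mathcal C|\le B(R(\mathcal C)),\qquad B(r):=\Big\lfloor 1+\frac r2\,e^{2\beta r^2}\Big\rfloor. \tag{2.2}$$

The function $B$ is nondecreasing. Hence replacing a memory code by an optimal code of the same size preserves (2.2), which is [HWL, Lemma 2.2].

**Remark 1 (Fixed Temperature).** By (2.2),

$$M^\star\le B(1)\le 1+\tfrac12e^{2\beta}\qquad\text{for every }D. \tag{2.3}$$

Thus $M^\star\asymp c^D$ fails for every $c>1$ when $\beta$ is fixed. Any valid version must let $\beta$ grow with $D$.

### 2.2 Capacity Bounds from One Test Radius

As the radius grows, fewer points fit on the sphere, while (2.2) allows more. So a single test radius bounds $M^\star$ from both sides.

**Lemma 2.1 (Test Radius).** Let $0<r\le1$.

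- (a) If some code of radius at least $r$ has $N$ points, then $M^\star\ge\min\{N,B(r)\}$.
- (b) If every code of radius greater than $r$ has at most $N$ points, then $M^\star\le\max\{N,B(r)\}$.

**Lemma 2.2 (Two Projections).** For $0<r\le1$, the largest size $A(r)$ of a code of radius at least $r$ satisfies

$$(2r)^{1-D}\le A(r)\le 2D\,r^{1-D}.$$

*Proof Sketch.* Lemma 2.1 is the monotonicity of $B$. For Lemma 2.2, we project caps to a hyperplane, once for a packing and once for a covering. Appendix C.1 gives both proofs. ∎

**Proposition 2.1 (Optimal Memory Capacity).**

- (i) For all $D\ge2$ and $\beta>0$, let $\gamma>1$ be the solution of $\gamma^2\ln\gamma=2\beta/D$. Then
$$(\gamma/2)^{D-1}\le M^\star\le 2D\,\gamma^{D-1}.$$
- (ii) Let $\beta$ depend on $D$. There are constants $1<c_1\le c_2$ with $c_1^D\le M^\star\le c_2^D$ for all large $D$ if and only if $\beta=\Theta(D)$.
- (iii) For every $c>1$ there is a sequence $\beta_D=\Theta(D)$ such that
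$$M^\star\asymp c^D\qquad\text{whenever }\beta=\beta_D+O(1).$$
At $\beta=\beta_D$ we have $M^\star=\lceil c^D\rceil$.

*Proof Sketch.* Apply Lemma 2.1 at $r=1/\gamma$, at $r=1/4$, and at the radius of an optimal code with $\lceil c^D\rceil$ points. Appendix C.2 gives the proof. ∎

Part (ii) is the exponential scaling that [HWL] describe. Part (iii) is their constant-factor statement. Its temperatures are tuned to $c$ and are not explicit, and its geometric content is that they have order $D$.

Some tuning is unavoidable. Alternating between the sequences for $c=2$ and $c=3$ keeps $\beta=\Theta(D)$, but then $M^\star\asymp c^D$ holds for no $c$.

## 3 Learning the Optimal Feature Map

We now fix a memory set $\Xi$ with $M\ge2$ patterns and vary the feature map.

**Problem 1 (HardMax Problem [HWL]).** Minimize over $\Phi\in\mathcal H$ the function

$$\mathcal L_{\rm HardMax}(\Phi):=\max_{\mu\ne\nu}\,\langle\Phi(\xi_\mu),\Phi(\xi_\nu)\rangle .$$

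**Definition 3.1 (Average Separation Loss [HWL]).** For $\tau>0$,

$$\mathcal L(\Phi,\tau):=\frac1M\sum_{\mu=1}^M\ln\sum_{\nu=1}^M\exp\frac{\langle\Phi(\xi_\mu),\Phi(\xi_\nu)\rangle}{\tau}.$$

Give $\mathcal H$ any topology in which the maps $\Phi\mapsto\Phi(\xi_\mu)$ are continuous, such as the usual one on weight matrices. For sets $S_\tau\subseteq\mathcal H$, the outer limit $\limsup_{\tau\to0}S_\tau$ consists of all limits in $\mathcal H$ of sequences $\Phi_k\in S_{\tau_k}$ with $\tau_k\to0$.

**Theorem 3.1.** If $\Phi,\Psi\in\mathcal H$ satisfy $\mathcal L(\Phi,\tau)\le\mathcal L(\Psi,\tau)$, then

$$\mathcal L_{\rm HardMax}(\Phi)\le\mathcal L_{\rm HardMax}(\Psi)+\tau M\ln M. \tag{3.1}$$

Consequently,

$$\limsup_{\tau\to0}\Big(\operatorname*{argmin}_{\Phi\in\mathcal H}\mathcal L(\Phi,\tau)\Big)\subseteq\operatorname*{argmin}_{\Phi\in\mathcal H}\mathcal L_{\rm HardMax}(\Phi). \tag{3.2}$$

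*Proof Sketch.* Multiplied out, $e^{M\mathcal L-M/\tau}-1$ is a sum of fewer than $M^M$ positive terms. The largest is exactly $e^{(\mathcal L_{\rm HardMax}-1)/\tau}$. Appendix C.3 gives the proof. ∎

The inclusion (3.2) is [HWL, Theorem 3.1]. The constant in (3.1) has no effect on it. Appendix B.1 lowers that constant to $\ln(M(M-1))$.

**Remark 2.** A linear map that sends the whole unit sphere into a unit sphere preserves inner products, so both losses are constant on such maps. We do not exploit this literal reading of [HWL, Definition 2.6]. Assumption 1 also covers the cases of real interest, such as $\Phi(\xi)=W^{\mathsf T}\xi/\|W^{\mathsf T}\xi\|$ and freely chosen unit features.

## 4 Discussion and Conclusion

The learning theorem of [HWL] follows from the distributive law. Their exponential capacity law, once the temperature is specified, follows from monotonicity and two area comparisons.

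**What Became Simpler?**

| Step | [HWL] | This paper |
|---|---|---|
| Handling the sum of logarithms | Helper function, two-sided bounds on $\ln(1+x)$, control of denominators | One exact expansion |
| Passing to minimizers | Uniform convergence lemma, Rockafellar and Wets [2009, Prop. 7.15], Braides [2006, Thm. 2.10] | A limit in one inequality |
| Capacity upper bound | Kabatiansky–Levenshtein | Projecting a cap |
| Capacity lower bound | Cap integral and its asymptotics | Projecting a covering |

**Limitations.** For the particular schedule $\beta=bD$ with $b$ constant, we obtain exponential bounds with different bases. We do not prove $M^\star\asymp c^D$ with a single base for that schedule. The argument of [HWL] does not either, since its two exponents also differ. Our upper bound on spherical codes has a worse base than that of Kabatiansky and Levenshtein, although no statement reproved here depends on the base. Finally, Theorem 3.1 concerns global minimizers and does not say that gradient descent finds them.

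# Appendix

## A Related Works

**Modern and Kernelized Hopfield Models.** KHMs and separation losses are due to Wu et al. [2024]. Memory codes, the inclusion (3.2), and the monotonicity behind (2.2) are due to [HWL]. Ramsauer et al. [2020] prove an exponential lower bound for random patterns, with a base defined by a Lambert-type equation like ours. Their patterns have norm of order $\sqrt D$, which amounts to $\beta=\Theta(D)$ on the unit sphere. So the sufficiency of this scale is known; see also Lucibello and Mézard [2024]. Santos et al. [2024] use spherical codes to study the capacity of sparse Hopfield models.

**Zero-Temperature Limits.** The closest earlier statement to (3.2) is Lemma 3.1 of Jiang et al. [2023] for the cross-entropy loss, on which Alcala et al. [2026] build. Comparing a minimizer with a competitor through the largest term of a sum is classical. It shows that Riesz energy minimizers approach best packings [Borodachov et al., 2019], and that weakly regularized classifiers maximize the margin [Rosset et al., 2004; Wei et al., 2018]. Our proof keeps that outline.

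The smoothed margin of Lyu and Li [2019] is, up to normalization, the quantity $-\ln(Z-1)$, with $Z$ as in Appendix C.3. Our contribution is to expand $Z-1$ exactly, so that no logarithm has to be estimated. Such expansions are routine for partition functions, but we have not seen one used for this theorem.

**Spherical Code.** Lemma 2.2 is a rough form of the classical cap-packing bound and of the covering argument of Chabauty [1953], Shannon [1959] and Wyner [1965]. We claim no novelty for it. To our knowledge, the exact exponential growth rate of spherical codes is unknown. For example, at minimal angle $60^\circ$ the covering argument gives about $0.144$ nats per dimension, while the best exponent available from Delsarte's linear program is about $0.275$ [Salmon, 2026].

## B More Discussions

The proofs in Appendix C do not use this section.

### B.1 A Sharper Constant

Use the notation of Appendix C.3, and put $x=m(\Phi)$ and $y=m(\Psi)$. The matrix $a(\Phi)$ is symmetric, so $x$ occurs off the diagonal in two rows. Also $e^x\le1+2x$ on $[0,1]$ by convexity. Hence

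$$e^x\le(1+x)^2\le Z(\Phi)\le Z(\Psi)\le\big(1+(M-1)y\big)^M\le e^{M(M-1)y}.$$

So $x\le M(M-1)y$, and (3.1) holds with error $\tau\ln(M(M-1))$. The estimates in [HWL, Appendix C.3] have the same order, $\tau\ln M$.

### B.2 Bounds in Terms of the Angle

The capacity argument in [HWL, Appendix C.2] ends with bounds in terms of the minimal angle $\theta$ of an optimal code with $M^\star$ points. If $\theta<\pi/2$, projections give

$$(\sin\theta)^{1-D}\le M^\star\le 2D\,\big(\sin(\theta/2)\big)^{1-D}.$$

The upper bound is Lemma 2.2. For the lower bound, fix $\theta'\in(\theta,\pi/2)$ and take a largest code with all angles at least $\theta'$. It has fewer than $M^\star$ points, and the caps of angular radius $\theta'$ about them cover the sphere. With $s=\cos\theta'$, a point $x$ in the cap about $u$ satisfies

$$\|x-su\|^2=1-2s\langle x,u\rangle+s^2\le\sin^2\theta'.$$

Thus fewer than $M^\star$ balls of radius $\sin\theta'$ cover the sphere. Projecting to a hyperplane and comparing volumes gives $M^\star(\sin\theta')^{D-1}\ge1$. Now let $\theta'\downarrow\theta$.

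This lower bound has the same base as the one in [HWL]. However, $\theta$ depends on $D$ and $\beta$, so such a bound alone does not imply exponential growth. This is why it is consistent with Remark 1.

## C Proofs of Main Text

### C.1 Proofs of Lemma 2.1 and Lemma 2.2

*Proof of Lemma 2.1.* (a) Keep $\min\{N,B(r)\}$ points of the given code. Their radius $R$ is at least $r$, so their number is at most $B(r)\le B(R)$. By (2.2) they form a memory code.

(b) A memory code of radius $R>r$ has at most $N$ points. A memory code of radius $R\le r$ has at most $B(R)\le B(r)$ points. ∎

*Proof of Lemma 2.2.* Write $r=\sin\alpha$ with $0<\alpha\le\pi/2$. In a code of radius at least $r$, the open caps of angular radius $\alpha$ about the points are disjoint. Each cap projects along its axis onto a $(D-1)$-dimensional ball of radius $r$, so its area is at least $v_{D-1}r^{D-1}$. The sphere has area $Dv_D$, and $v_D\le2v_{D-1}$ because the unit ball fits in a cylinder of radius $1$ and height $2$. This gives the upper bound.

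Now take a code of radius at least $r$ with $A(r)$ points. No point can be added, so the balls of radius $2r$ about its points cover the sphere. Project onto a fixed hyperplane through the origin. Then $A(r)$ balls of radius $2r$ cover the unit ball of $\mathbb R^{D-1}$, so $A(r)(2r)^{D-1}\ge1$. ∎

### C.2 Proof of Proposition 2.1

*Proof.* (i) The function $\gamma^2\ln\gamma$ increases from $0$ to $\infty$ on $(1,\infty)$, so $\gamma$ is well defined. Take $r=1/\gamma$. Then $e^{2\beta r^2}=\gamma^D$, so $B(r)=\lfloor1+\gamma^{D-1}/2\rfloor$. This number lies in the interval

$$\big[(\gamma/2)^{D-1},\ 2D\gamma^{D-1}\big].$$

So does $A(r)$, by Lemma 2.2. By Lemma 2.1, $M^\star$ lies between $A(r)$ and $B(r)$.

(ii) Suppose $\beta=\Theta(D)$. Then $\gamma$ is bounded, and (i) gives an exponential upper bound. The two lemmas at $r=1/4$ give the exponential lower bound

$$M^\star\ge\min\{2^{D-1},\,e^{\beta/8}/8\}.$$

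Conversely, $M^\star\ge c_1^D$ and (2.3) force $\beta=\Omega(D)$. The bound $M^\star\le c_2^D$ and (i) force $\gamma$ to be bounded, so $\beta=O(D)$.

(iii) Let $N=\lceil c^D\rceil\ge2$, and let $r$ be the radius of an optimal code with $N$ points. Put

$$\beta_D:=\frac1{2r^2}\ln\frac{2(N-1)}r>0.$$

Every code of radius greater than $r$ has fewer than $N$ points. So Lemma 2.1 places $M^\star$ between $N$ and

$$B(r)=\big\lfloor1+(N-1)e^{2r^2(\beta-\beta_D)}\big\rfloor.$$

At $\beta=\beta_D$ this gives $M^\star=N$, and then (ii) gives $\beta_D=\Theta(D)$. If $|\beta-\beta_D|\le K$, then $r\le1$ and $c^D\le N\le2c^D$ give

$$\tfrac12e^{-2K}c^D\le M^\star\le2e^{2K}c^D.\qquad∎$$

### C.3 Proof of Theorem 3.1

*Proof.* Put $a_{\mu\nu}(\Phi)=\exp\big((\langle\Phi(\xi_\mu),\Phi(\xi_\nu)\rangle-1)/\tau\big)$. These numbers lie in $(0,1]$, and $a_{\mu\mu}=1$. The largest off-diagonal one is $m(\Phi):=e^{(\mathcal L_{\rm HardMax}(\Phi)-1)/\tau}$. By Definition 3.1,

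$$Z(\Phi):=e^{M\mathcal L(\Phi,\tau)-M/\tau}=\prod_{\mu=1}^M\big(a_{\mu1}+\dots+a_{\mu M}\big).$$

Multiply out into $M^M$ positive terms. The all-diagonal term is $1$. Every other term has an off-diagonal factor, so it is at most $m(\Phi)$. One of them equals $m(\Phi)$: choose that entry in its row and the diagonal entry in all other rows. Hence $\mathcal L(\Phi,\tau)\le\mathcal L(\Psi,\tau)$ implies

$$m(\Phi)\ \le\ Z(\Phi)-1\ \le\ Z(\Psi)-1\ \le\ M^M\,m(\Psi).$$

Applying $\tau\ln$ to the two ends gives (3.1).

Finally, let $\Phi_k$ minimize $\mathcal L(\cdot,\tau_k)$, with $\tau_k\to0$ and $\Phi_k\to\Phi\in\mathcal H$. For any $\Psi\in\mathcal H$, apply (3.1) to $\Phi_k$ and $\Psi$, and let $k\to\infty$. Since $\mathcal L_{\rm HardMax}$ is continuous, $\mathcal L_{\rm HardMax}(\Phi)\le\mathcal L_{\rm HardMax}(\Psi)$. This is (3.2). ∎
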